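\documentclass[a4paper,conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Integers}{\mathbb{Z}}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{Log-Log Convexity of Lattice Theta Series and the Secrecy Function of Formally Unimodular Lattices}
\author{Claude}
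\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The secrecy function of a lattice code for the Gaussian wiretap channel describes how the theta series of the lattice varies with the eavesdropper's noise. We prove that for every lattice $\Lambda\subset\Reals^n$, the function $\ln\Theta_\Lambda(i\tau)$ is strictly convex in $\ln\tau$. It follows that $\tau^{n/4}\Theta_\Lambda(i\tau)$ has its unique minimum at $\tau=1$ for every formally unimodular lattice. The secrecy gain conjecture is known to fail for this class, and in even dimensions our statement is the strongest one obtainable from it by changing the reference function. We also bound the strong secrecy gain of a formally unimodular lattice in terms of its weak secrecy gain. The bound is tight within a factor of $4$ when $n$ is even and $\Theta_\Lambda(i)\geq4$. Finally, we determine exactly which secrecy functions occur, to first order in the exponent as $n\to\infty$, both for formally unimodular lattices and for all lattices of volume one. The original Belfiore--Sol\'e conjecture on integral unimodular lattices is not settled here.
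\end{abstract}

\section{Introduction}

The \emph{wiretap channel (WTC)} of Wyner~\cite{Wyner} is the basic model of physical layer security. On the Gaussian WTC, messages can be encoded into cosets of a lattice $\Lambda$. The eavesdropper's probability of correct decision is then bounded in terms of the \emph{theta series} $\Theta_\Lambda(i\tau)$, where $\tau$ is inversely proportional to the variance of her noise~\cite{BO,OSB}. The \emph{secrecy function} compares this series with that of the cubic lattice, and its supremum is the \emph{(strong) secrecy gain}. Since the designer does not control the eavesdropper's noise, it is important to know how a theta series can depend on $\tau$.

Belfiore and Sol\'e~\cite{BS} conjectured that the secrecy function of a unimodular lattice is largest at its symmetry point $\tau=1$, where its value is called the \emph{weak secrecy gain}. This was verified for the known extremal even unimodular lattices in~\cite{EH}. Bollauf, Lin, and Ytrehus~\cite{BLY} introduced the \emph{formally unimodular lattices}, which share their theta series with their duals. They showed that these are exactly the lattices of volume one with symmetry point $\tau=1$, found examples that outperform the best known unimodular lattices, and extended the conjecture to the new class; see also~\cite{BLY2,BLY3}. The extension is false. Counterexamples are given in~\cite{BLgen}, and one also arises by rescaling the $4$-modular lattice of~\cite{ES}. This leaves three questions. Is the symmetry point extremal in some sense for \emph{all} formally unimodular lattices? How far can the strong secrecy gain be from the weak one? Which secrecy functions can occur?

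Much of the recent work concerns the size of a theta series at a given $\tau$, either for stable lattices~\cite{RSDrev,LRR} or for families of unimodular lattices~\cite{Kom1,Kom2,SDS}. Less is known about its shape. Bollauf and Lin~\cite{BLflat} established a U-shape of the inverse secrecy function for particular lattices and on average over self-dual codes. For the lattice $\Integers$, Lim and Teo~\cite{LT} proved that $\ln\Theta_{\Integers}(i\tau)$ is strictly convex in $\ln\tau$; see also Faulhuber and Steinerberger~\cite{FS}. Their arguments use estimates specific to the Jacobi theta function. For arbitrary lattices, the closest result we know is the fourth moment inequality of Regev and Stephens-Davidowitz~\cite{RSD}, which does not give convexity (see Remark~\ref{rem:compare}).

This work first proves that $\ln\Theta_\Lambda(i\tau)$ is strictly convex in $\ln\tau$ for every lattice in every dimension (Theorem~\ref{thm:convex}). Equivalently, the power of a centered lattice Gaussian distribution, divided by that of the continuous Gaussian with the same parameter, strictly increases with the width. The proof writes the second derivative as a sum of three terms. Two are visibly nonnegative. The third is nonnegative by the Gaussian Poincar\'e inequality, because a lattice is symmetric about each half of a lattice vector.

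We then address the three questions. For every formally unimodular lattice, $\tau^{n/4}\Theta_\Lambda(i\tau)$ has its unique minimum at $\tau=1$. In even dimensions, this identifies all reference functions for which the conjecture of~\cite{BLY} becomes true (Theorem~\ref{thm:symmetry}). Next, the strong secrecy gain is bounded by an explicit function of the weak secrecy gain, which is optimal within a factor of $4$ when $n$ is even and $\Theta_\Lambda(i)\geq4$ (Theorem~\ref{thm:gain}). Lastly, as $n\to\infty$, convexity and the elementary consequences of Jacobi's formula are the \emph{only} restrictions on $\frac1n\ln\Theta_\Lambda$, both for formally unimodular lattices and for all lattices of volume one (Theorem~\ref{thm:class}).

\section{Definitions and Preliminaries}

\subsection{Notation}

Bold letters denote vectors, and bold capitals denote random vectors. Matrices are written in sans serif, with $\mat{I}$ the identity and $\tr$ the trace. We write $\E$ and $\Var$ for expectation and variance, $\partial_j$ for the $j$-th partial derivative, and $\oplus$ for an orthogonal direct sum. All lattices have full rank.

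\subsection{On Lattices and Gaussian Distributions}

A lattice $\Lambda\subset\Reals^n$ has volume $\vol(\Lambda)$ and dual $\Lambda^\star$. We need its theta series only on the imaginary axis:
\begin{equation*}
\Theta_\Lambda(i\tau)=\sum_{\vect{\lambda}\in\Lambda}e^{-\pi\tau\norm{\vect{\lambda}}^2},\qquad\tau>0.
\end{equation*}
As usual, $\vartheta_3\eqdef\Theta_{\Integers}$. Theta series multiply under $\oplus$, and $\Theta_{c\Lambda}(i\tau)=\Theta_\Lambda(ic^2\tau)$. \emph{Jacobi's formula}~\cite[Ch.~4]{CS} states that
\begin{equation}
\Theta_\Lambda(i\tau)=\vol(\Lambda)^{-1}\,\tau^{-n/2}\,\Theta_{\Lambda^\star}(i/\tau).
\label{eq:jacobi}
\end{equation}

\begin{definition}[Unimodular, isodual, formally unimodular]
A lattice $\Lambda$ is \emph{unimodular} if $\Lambda=\Lambda^\star$, \emph{isodual} if it is isometric to $\Lambda^\star$, and \emph{formally unimodular} if $\Theta_\Lambda=\Theta_{\Lambda^\star}$.
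\end{definition}

Each property implies the next, and all imply $\vol(\Lambda)=1$ \cite[Prop.~1]{BLY}.

\begin{definition}[Lattice Gaussian distribution]
The distribution $D_{\Lambda,\tau}$ gives each $\vect{\lambda}\in\Lambda$ the probability $e^{-\pi\tau\norm{\vect{\lambda}}^2}/\Theta_\Lambda(i\tau)$. Its \emph{width} $\sigma$ is defined by $\tau=1/(2\pi\sigma^2)$.
\end{definition}

We will use two classical results.

\begin{proposition}[{Gaussian Poincar\'e inequality~\cite[Th.~3.20]{BLM}}]
\label{prop:poincare}
Let $\vect{N}$ be a centered Gaussian vector in $\Reals^n$ with covariance $\sigma^2\mat{I}$, and let $f\colon\Reals^n\to\Reals$ be continuously differentiable with bounded gradient. Then
\begin{equation*}
\Var f(\vect{N})\leq\sigma^2\,\E\norm{\nabla f(\vect{N})}^2.
\end{equation*}
\end{proposition}

\begin{proposition}[Consequence of Siegel's theorem]
\label{prop:siegel}
For every $d\geq1$ there is a lattice $\Gamma\subset\Reals^d$ of volume one such that
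\begin{equation*}
\Theta_\Gamma(i\tau)\leq2\quad\text{and}\quad\Theta_{\Gamma^\star}(i\tau)\leq2\qquad\text{for all }\tau\geq1.
\end{equation*}
\end{proposition}
\begin{IEEEproof}
For $d=1$ take $\Gamma=\Integers$. For $d\geq2$, Siegel's mean value theorem~\cite{Siegel} says that the average of $\sum_{\vect{\lambda}\neq\vect{0}}f(\vect{\lambda})$ over the lattices of volume one equals $\int_{\Reals^d}f$ for every integrable $f\geq0$. Hence the average of $\Theta_\Gamma(i)$ is $2$, and some $\Gamma$ has $\Theta_\Gamma(i)\leq2$. By~\eqref{eq:jacobi}, $\Theta_{\Gamma^\star}(i)=\Theta_\Gamma(i)$, and both series decrease in $\tau$.
\end{IEEEproof}

\section{Secrecy Function and Profile of a Lattice}

In the coset coding scheme of~\cite{OSB}, an eavesdropper with noise variance $\sigma_{\textnormal{e}}^2$ corresponds to $\tau=1/(2\pi\sigma_{\textnormal{e}}^2)$. The lattice used to confuse her should make $\Theta_\Lambda(i\tau)$ small. Rescaling the lattice only rescales $\tau$, so we normalize its volume.

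\begin{definition}[Secrecy function and secrecy gains~\cite{OSB}]
Let $\Lambda\subset\Reals^n$ have volume one. Its \emph{secrecy function} and \emph{strong secrecy gain} are
\begin{equation*}
\Xi_\Lambda(\tau)\eqdef\frac{\vartheta_3(i\tau)^n}{\Theta_\Lambda(i\tau)},\qquad\xi_\Lambda\eqdef\sup_{\tau>0}\Xi_\Lambda(\tau).
\end{equation*}
If $\Lambda$ is formally unimodular, its \emph{weak secrecy gain} is $\chi_\Lambda\eqdef\Xi_\Lambda(1)$.
\end{definition}

It is convenient to use logarithmic scales on both axes.

\begin{definition}[Profile]
The \emph{profile} of a lattice $\Lambda\subset\Reals^n$ is
\begin{equation*}
\varphi_\Lambda(u)\eqdef\frac1n\ln\Theta_\Lambda(ie^u)+\frac u4,\qquad u\in\Reals.
\end{equation*}
\end{definition}

For a lattice of volume one, the profile carries the same information as the secrecy function, since
\begin{equation}
\frac1n\ln\Xi_\Lambda(e^u)=\varphi_{\Integers}(u)-\varphi_\Lambda(u).
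\label{eq:Xi}
\end{equation}

\begin{lemma}
\label{lem:basic}
If $\vol(\Lambda)=1$, then for all $u\in\Reals$,
\begin{equation*}
\varphi_{\Lambda^\star}(u)=\varphi_\Lambda(-u),\quad\varphi_\Lambda(u)>\frac{|u|}4,\quad|\varphi_\Lambda'(u)|<\frac14.
\end{equation*}
In particular, $\Lambda$ is formally unimodular if and only if $\varphi_\Lambda$ is even.
\end{lemma}
\begin{IEEEproof}
The identity is~\eqref{eq:jacobi}. A theta series exceeds $1$ and has a negative derivative in $\tau$, so $\varphi_\Lambda(u)>u/4$ and $\varphi'_\Lambda(u)<1/4$. The same bounds for $\Lambda^\star$ give the remaining inequalities.
\end{IEEEproof}

The last assertion of Lemma~\ref{lem:basic} restates~\cite[Th.~1]{BLY}.

For an arbitrary lattice, let $\vect{L}\sim D_{\Lambda,\tau}$ with $\tau=e^u$, and put $T\eqdef\pi\tau\norm{\vect{L}}^2$. Termwise differentiation gives
\begin{equation}
n\varphi'_\Lambda(u)=\frac n4-\E T,\qquad n\varphi_\Lambda''(u)=\Var T-\E T.
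\label{eq:derivatives}
\end{equation}

\section{Log-Log Convexity of the Theta Series}

This section proves our main result.

\begin{theorem}
\label{thm:convex}
For every lattice $\Lambda\subset\Reals^n$ and every $u\in\Reals$, we have $\varphi''_\Lambda(u)>0$. Hence $\ln\Theta_\Lambda(i\tau)$ is a strictly convex function of $\ln\tau$.
\end{theorem}

By~\eqref{eq:derivatives}, we must show that $\Var T>\E T$. The law of $T$ is unchanged if $(\Lambda,\tau)$ is replaced by $(2\sqrt{\pi\tau}\,\Lambda,1/(4\pi))$. Until the end of the proof we therefore take $\tau=1/(4\pi)$, so that
\begin{equation}
\Pr[\vect{L}=\vect{\lambda}]\propto e^{-\norm{\vect{\lambda}}^2/4},\qquad T=\tfrac14\norm{\vect{L}}^2.
\label{eq:normal}
\end{equation}

Consider the periodic Gaussian
\begin{equation*}
p(\vect{y})\eqdef\sum_{\vect{x}\in\vect{y}+\Lambda}e^{-\norm{\vect{x}}^2/2},\qquad\vect{y}\in\Reals^n.
\end{equation*}
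It is positive, smooth, even, and $\Lambda$-periodic. Thus all derivatives of $\ln p$ are bounded, and integration by parts on the torus $\Reals^n/\Lambda$ produces no boundary terms.

Let $P_{\vect{y}}$ be the distribution on the coset $\vect{y}+\Lambda$ with probabilities $e^{-\norm{\vect{x}}^2/2}/p(\vect{y})$. Completing the square shows that its cumulant generating function is
\begin{equation}
K_{\vect{y}}(\vect{s})=\tfrac12\norm{\vect{s}}^2+\ln p(\vect{y}-\vect{s})-\ln p(\vect{y}).
\label{eq:cgf}
\end{equation}
This gives the standard formulas for its mean $\vect{m}(\vect{y})$ and its covariance matrix $\mat{A}(\vect{y})=(A_{jk})$:
\begin{equation}
m_j=-\partial_j\ln p,\qquad A_{jk}=\delta_{jk}+\partial_j\partial_k\ln p.
\label{eq:mA}
\end{equation}
In particular, the Jacobian matrix of $\vect{m}$ is $\mat{I}-\mat{A}$, and
\begin{equation}
\partial_j\partial_k(p^2)=\bigl(4m_jm_k+2A_{jk}-2\delta_{jk}\bigr)\,p^2.
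\label{eq:p2}
\end{equation}

Let $\vect{Y}$ be a random point of $\Reals^n/\Lambda$ with density proportional to $p^2$. Given $\vect{Y}$, draw $\vect{X}_1$ and $\vect{X}_2$ independently from $P_{\vect{Y}}$. The first lemma is a form of the sum-and-difference identity that underlies the classical theta relations and the proof in~\cite{RSD}.

\begin{lemma}
\label{lem:coupling}
The vectors $\vect{L}\eqdef\vect{X}_1-\vect{X}_2$ and $\vect{N}\eqdef\frac12(\vect{X}_1+\vect{X}_2)$ are independent. The first has the law~\eqref{eq:normal} on $\Lambda$, and the second is a centered Gaussian vector with covariance $\frac12\mat{I}$. Moreover,
\begin{equation}
\vect{Y}=\tfrac12\vect{L}+\vect{N}\pmod{\Lambda}.
\label{eq:Y}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The factor $p(\vect{y})^2$ cancels the normalizations of the two copies of $P_{\vect{y}}$. Hence $(\vect{Y},\vect{X}_1,\vect{X}_2)$ has weight proportional to $e^{-(\norm{\vect{x}_1}^2+\norm{\vect{x}_2}^2)/2}$. Integrating over $\vect{y}\in\Reals^n/\Lambda$ and summing over $\vect{x}_1\in\vect{y}+\Lambda$ amounts to integrating over $\vect{x}_1\in\Reals^n$. For each $\vect{x}_1$, the difference $\vect{\lambda}=\vect{x}_1-\vect{x}_2$ ranges over $\Lambda$. With $\vect{v}=\vect{x}_1-\vect{\lambda}/2$, the weight on $\Reals^n\times\Lambda$ becomes $e^{-\norm{\vect{v}}^2}e^{-\norm{\vect{\lambda}}^2/4}$, which is the claimed joint law. Finally, $\frac12\vect{L}+\vect{N}=\vect{X}_1\in\vect{Y}+\Lambda$.
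\end{IEEEproof}

From now on, $\vect{m}$ and $\mat{A}$ are evaluated at $\vect{Y}$ when no argument is shown. Conditioning on $\vect{Y}$ yields an exact expression for the quantity of interest.

\begin{lemma}
\label{lem:identity}
We have
\begin{align}
4(\Var T-\E T)&=\Var(\tr\mat{A})+2\,\E\inner{\vect{m}}{\mat{A}\vect{m}}\nonumber\\
&\quad+3\,\E\bigl[\tr(\mat{A}^2)-\tr\mat{A}\bigr].
\label{eq:identity}
\end{align}
\end{lemma}
\begin{IEEEproof}
Put $\vect{Z}\eqdef(\vect{X}_1-\vect{X}_2)/\sqrt2$, so that $\norm{\vect{Z}}^2=2T$ by Lemma~\ref{lem:coupling}. Given $\vect{Y}=\vect{y}$, the cumulant generating function of $\vect{Z}$ is
\begin{equation*}
K_{\vect{y}}(\vect{s}/\sqrt2)+K_{\vect{y}}(-\vect{s}/\sqrt2).
\end{equation*}
So $\vect{Z}$ has conditional mean zero and conditional covariance $\mat{A}(\vect{y})$, and
\begin{equation}
\E\norm{\vect{Z}}^2=\E\tr\mat{A}.
\label{eq:second}
\end{equation}
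By~\eqref{eq:cgf}, its conditional fourth cumulants are one half of the corresponding fourth derivatives of $\ln p$. Since $\partial_j^2\partial_k^2\ln p=\partial_j\partial_kA_{jk}$, the moment-cumulant formula gives, for all $j$ and $k$,
\begin{equation}
\E\bigl[Z_j^2Z_k^2\mid\vect{Y}\bigr]=A_{jj}A_{kk}+2A_{jk}^2+\tfrac12\partial_j\partial_kA_{jk}.
\label{eq:condfourth}
\end{equation}
We integrate the last term by parts twice against the density of $\vect{Y}$. By~\eqref{eq:p2},
\begin{equation*}
\tfrac12\E[\partial_j\partial_kA_{jk}]=\E\bigl[A_{jk}(2m_jm_k+A_{jk}-\delta_{jk})\bigr].
\end{equation*}
Taking expectations in~\eqref{eq:condfourth} and summing over $j$ and $k$, we obtain
\begin{align}
\E\norm{\vect{Z}}^4&=\E\bigl[(\tr\mat{A})^2\bigr]+3\,\E\tr(\mat{A}^2)\nonumber\\
&\quad+2\,\E\inner{\vect{m}}{\mat{A}\vect{m}}-\E\tr\mat{A}.
\label{eq:fourth}
\end{align}
The left-hand side of~\eqref{eq:identity} equals
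\begin{equation*}
\E\norm{\vect{Z}}^4-\bigl(\E\norm{\vect{Z}}^2\bigr)^2-2\,\E\norm{\vect{Z}}^2,
\end{equation*}
and substituting~\eqref{eq:second} and~\eqref{eq:fourth} proves the lemma.
\end{IEEEproof}

Only the sign of the last term in~\eqref{eq:identity} is unclear, because $\mat{A}(\vect{y})$ can have eigenvalues in $(0,1)$. To handle it, we condition on $\vect{L}$ instead of $\vect{Y}$.

\begin{lemma}
\label{lem:key}
We have $\E\tr(\mat{A}^2)\geq\E\tr\mat{A}$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:mA}, the map $\vect{m}$ is odd and $\Lambda$-periodic. Hence, for every $\vect{\lambda}\in\Lambda$ and $\vect{v}\in\Reals^n$,
\begin{equation*}
\vect{m}\bigl(\tfrac12\vect{\lambda}-\vect{v}\bigr)=-\vect{m}\bigl(-\tfrac12\vect{\lambda}+\vect{v}\bigr)=-\vect{m}\bigl(\tfrac12\vect{\lambda}+\vect{v}\bigr).
\end{equation*}
As $\vect{N}$ is symmetric, $\vect{m}(\frac12\vect{\lambda}+\vect{N})$ has mean zero for \emph{each} fixed $\vect{\lambda}\in\Lambda$. Apply Proposition~\ref{prop:poincare}, with $\sigma^2=\frac12$, to each coordinate of this vector and add the results. Then average over $\vect{\lambda}$ with the law of $\vect{L}$. By independence and~\eqref{eq:Y}, this gives
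\begin{equation}
2\,\E\norm{\vect{m}}^2\leq\E\tr\bigl((\mat{I}-\mat{A})^2\bigr).
\label{eq:poinc}
\end{equation}
On the other hand, $\sum_j\partial_j^2(p^2)$ has integral zero over the torus, so~\eqref{eq:p2} yields
\begin{equation}
2\,\E\norm{\vect{m}}^2=\E\tr(\mat{I}-\mat{A}).
\label{eq:ibp}
\end{equation}
The claim follows from~\eqref{eq:poinc} and~\eqref{eq:ibp}, because $(\mat{I}-\mat{A})^2-(\mat{I}-\mat{A})=\mat{A}^2-\mat{A}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:convex}]
The first term on the right of~\eqref{eq:identity} is a variance, and the third is nonnegative by Lemma~\ref{lem:key}. We show that the second is positive. The support of $P_{\vect{y}}$ lies in no affine hyperplane, so $\mat{A}(\vect{y})$ is positive definite for all $\vect{y}$. The Fourier coefficient of $p$ at $\vect{w}\in\Lambda^\star$ is a positive multiple of $e^{-2\pi^2\norm{\vect{w}}^2}$, so $p$ is not constant. Hence $\vect{m}\neq\vect{0}$ on a nonempty open set, and $\E\inner{\vect{m}}{\mat{A}\vect{m}}>0$. Therefore $\Var T>\E T$.
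\end{IEEEproof}

Theorem~\ref{thm:convex} can be restated in terms of two quantities that are common in lattice coding. Recall from~\cite{LLBS} that the \emph{flatness factor} is $\epsilon_\Lambda(\sigma)=\vol(\Lambda)\tau^{n/2}\Theta_\Lambda(i\tau)-1$, where $\tau=1/(2\pi\sigma^2)$.

\begin{corollary}
\label{cor:power}
For every lattice $\Lambda\subset\Reals^n$, the function $\ln(1+\epsilon_\Lambda(\sigma))$ is strictly convex in $\ln\sigma$. Moreover, if $\vect{L}\sim D_{\Lambda,\tau}$, then $\E\norm{\vect{L}}^2/(n\sigma^2)$ increases strictly from $0$ to $1$ as $\sigma$ goes from $0$ to $\infty$.
\end{corollary}
\begin{IEEEproof}
The variable $u=\ln\tau$ is a decreasing affine function of $\ln\sigma$, and $\ln(1+\epsilon_\Lambda)-n\varphi_\Lambda$ is affine in $u$. This proves the first claim. By~\eqref{eq:derivatives}, the ratio in the second claim is $2\,\E T/n=\frac12-2\varphi'_\Lambda(u)$, which strictly decreases in $u$. It tends to $0$ as $\tau\to\infty$. Differentiating~\eqref{eq:jacobi} shows that the ratios for $(\Lambda,\tau)$ and $(\Lambda^\star,1/\tau)$ add up to $1$, which gives the other limit.
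\end{IEEEproof}

\begin{remark}
\label{rem:compare}
Corollary~\ref{cor:power} refines Banaszczyk's bound $\E\norm{\vect{L}}^2\leq n\sigma^2$~\cite{Ban}. The familiar convexity of $\ln\Theta_\Lambda(i\tau)$ in $\tau$ itself says only that $\Var T\geq0$. The fourth moment inequality of~\cite[Prop.~3.3]{RSD} implies $\Var T\geq(2\,\E T/n)\,\E T$, where the factor $2\,\E T/n$ is always less than $1$. At the symmetry point of a formally unimodular lattice, we have $\E T=n/4$. There that bound reads $\Var T\geq n/8$, while Theorem~\ref{thm:convex} gives $\Var T>n/4$.
\end{remark}

\begin{remark}
The group structure is essential. For the periodic set $\Integers\cup(\Integers+a)$, the theta series at $\tau=e^u/a^2$ tends to $1+e^{-\pi e^u}$ as $a\to0$. The logarithm of this limit is bounded and nonconstant, and so it is not convex in $u$. Hence Theorem~\ref{thm:convex} fails for this set when $a>0$ is small.
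\end{remark}

\section{Secrecy Gain of Formally Unimodular Lattices}

Conjecture~1 of~\cite{BLY} asserts that $\xi_\Lambda=\chi_\Lambda$ for every formally unimodular lattice. As recalled in the introduction, this is false in general. The following example shows the failure within the Construction~A family studied in~\cite{BLY}.

\begin{example}
\label{ex:code}
Let $\set{C}$ be the direct sum of the binary $[4,1,4]$ repetition code and its dual. It is an even isodual code with weight enumerator $(x^4+y^4)(x^4+6x^2y^2+y^4)$. By~\cite[Th.~2]{BLY}, the lattice $\Lambda=(\set{C}+2\Integers^8)/\sqrt2$ satisfies
\begin{equation*}
\Xi_\Lambda(\tau)^{-1}=\tfrac12(1+t^2)(2-t^2),
\end{equation*}
where $t=t(\tau)$ increases from $0$ to $1$ and $t(1)^2=\frac12$. Thus $\chi_\Lambda=8/9$ is the global \emph{minimum} of $\Xi_\Lambda$.
\end{example}

The next theorem shows that such failures come from the choice of $\vartheta_3(i\tau)^n$ as the reference function.

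\begin{theorem}
\label{thm:symmetry}
\begin{enumerate}
\item For every formally unimodular lattice $\Lambda\subset\Reals^n$, the function $\tau^{n/4}\Theta_\Lambda(i\tau)$ is strictly decreasing on $(0,1]$ and strictly increasing on $[1,\infty)$.
\item Let $n$ be even and let $g\colon(0,\infty)\to(0,\infty)$. The ratio $g(\tau)/\Theta_\Lambda(i\tau)$ attains its maximum at $\tau=1$ for every formally unimodular $\Lambda\subset\Reals^n$ if and only if
\begin{equation}
g(\tau)\leq g(1)\,\tau^{-n/4}\quad\text{for all }\tau>0.
\label{eq:reference}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
The function in part~1 equals $e^{n\varphi_\Lambda(\ln\tau)}$. The profile is even by Lemma~\ref{lem:basic} and strictly convex by Theorem~\ref{thm:convex}. This proves part~1, and also the sufficiency of~\eqref{eq:reference}.

For necessity, let $\Lambda_c$ be the sum of $n/2$ copies of $c^{-1}\Integers\oplus c\Integers$. It is isodual, and by~\eqref{eq:jacobi},
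\begin{equation*}
\Theta_{\Lambda_c}(i\tau)=\Bigl(c\,\tau^{-1/2}\,\vartheta_3(ic^2/\tau)\,\vartheta_3(ic^2\tau)\Bigr)^{n/2}.
\end{equation*}
By assumption, $g(\tau)/g(1)\leq\Theta_{\Lambda_c}(i\tau)/\Theta_{\Lambda_c}(i)$. The right-hand side tends to $\tau^{-n/4}$ as $c\to\infty$.
\end{IEEEproof}

By rescaling, part~1 also applies to every $\ell$-modular lattice, that is, to every $\Lambda$ isometric to $\sqrt{\ell}\,\Lambda^\star$ and integral. The minimum is then at $\tau=1/\sqrt\ell$.

\begin{remark}
A result on all lattices could not have been avoided here. If $\Gamma$ is any lattice of volume one and $a\in\Reals$, then $e^{a/2}\Gamma\oplus e^{-a/2}\Gamma^\star$ is isodual, with profile
\begin{equation*}
\tfrac12\bigl(\varphi_\Gamma(a+u)+\varphi_\Gamma(a-u)\bigr).
\end{equation*}
Thus part~1 of Theorem~\ref{thm:symmetry}, even restricted to isodual lattices, implies the strict convexity of every profile.
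\end{remark}

We now return to the usual secrecy function and bound the strong secrecy gain using a single value of the theta series.

\begin{theorem}
\label{thm:gain}
For a formally unimodular lattice $\Lambda\subset\Reals^n$, let
\begin{equation*}
\tau_\Lambda\eqdef\Theta_\Lambda(i)^{4/n}=\vartheta_3(i)^4\,\chi_\Lambda^{-4/n}.
\end{equation*}
Then
\begin{equation}
\chi_\Lambda\leq\xi_\Lambda\leq\vartheta_3(i\tau_\Lambda)^n.
\label{eq:gain}
\end{equation}
Conversely, for every even $n$ and every $0<\chi\leq\vartheta_3(i)^n/4$, there is an isodual lattice $\Lambda\subset\Reals^n$ with $\chi_\Lambda=\chi$ and $\xi_\Lambda\geq\frac14\vartheta_3(i\tau_\Lambda)^n$.
\end{theorem}
\begin{IEEEproof}
The first inequality in~\eqref{eq:gain} holds by definition. Put $u_\Lambda\eqdef\ln\tau_\Lambda=4\varphi_\Lambda(0)>0$. By symmetry, it suffices to bound~\eqref{eq:Xi} for $u\geq0$. If $u\leq u_\Lambda$, then Theorem~\ref{thm:symmetry} gives $\varphi_\Lambda(u)\geq u_\Lambda/4$ and $\varphi_\Integers(u)\leq\varphi_\Integers(u_\Lambda)$. Hence
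\begin{equation*}
\varphi_\Integers(u)-\varphi_\Lambda(u)\leq\varphi_\Integers(u_\Lambda)-\frac{u_\Lambda}4=\ln\vartheta_3(i\tau_\Lambda).
\end{equation*}
If $u\geq u_\Lambda$, then $\Xi_\Lambda(e^u)\leq\vartheta_3(ie^u)^n\leq\vartheta_3(i\tau_\Lambda)^n$. This proves~\eqref{eq:gain}.

For the converse, take $\Gamma\subset\Reals^{n/2}$ from Proposition~\ref{prop:siegel}. For $c\geq1$, the lattice $\Lambda=c^{-1/2}\Gamma\oplus c^{1/2}\Gamma^\star$ is isodual, and by~\eqref{eq:jacobi},
\begin{equation}
\Theta_\Lambda(i)=c^{n/4}\,\Theta_{\Gamma^\star}(ic)^2.
\label{eq:twoblock}
\end{equation}
This is continuous in $c$, at most $4$ at $c=1$, and unbounded. So we can choose $c$ with $\Theta_\Lambda(i)=\vartheta_3(i)^n/\chi$, that is, with $\chi_\Lambda=\chi$. By~\eqref{eq:twoblock}, $\tau_\Lambda\geq c$. Therefore
\begin{equation*}
\Theta_\Lambda(i\tau_\Lambda)=\Theta_\Gamma(i\tau_\Lambda/c)\,\Theta_{\Gamma^\star}(ic\,\tau_\Lambda)\leq4,
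\end{equation*}
and $\xi_\Lambda\geq\Xi_\Lambda(\tau_\Lambda)\geq\frac14\vartheta_3(i\tau_\Lambda)^n$.
\end{IEEEproof}

\begin{remark}
The upper bound in~\eqref{eq:gain} can be written as
\begin{equation*}
\ln\frac{\xi_\Lambda}{\chi_\Lambda}\leq n\Bigl[\varphi_\Integers\Bigl(\frac4n\ln\Theta_\Lambda(i)\Bigr)-\varphi_\Integers(0)\Bigr].
\end{equation*}
For $u\geq0$, the difference $\varphi_\Integers(u)-\varphi_\Integers(0)$ is of order $\min\{u,u^2\}$. Hence $\xi_\Lambda/\chi_\Lambda\to1$ along every sequence of formally unimodular lattices with $\ln\Theta_\Lambda(i)=o(\sqrt n)$. By the converse part of Theorem~\ref{thm:gain}, in even dimensions the ratio can tend to infinity as soon as $\ln\Theta_\Lambda(i)/\sqrt n\to\infty$.
\end{remark}

\section{Secrecy Functions in Large Dimensions}

We now show that, on the exponential scale, a theta series obeys no restrictions beyond Lemma~\ref{lem:basic} and Theorem~\ref{thm:convex}.

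\begin{definition}[Admissible function]
A function $\varphi\colon\Reals\to\Reals$ is \emph{admissible} if it is convex and, for all $u,v\in\Reals$,
\begin{equation*}
\varphi(u)\geq\frac{|u|}4\quad\text{and}\quad|\varphi(u)-\varphi(v)|\leq\frac{|u-v|}4.
\end{equation*}
\end{definition}

\begin{theorem}
\label{thm:class}
Let $F\colon\Reals\to\Reals$. There are lattices $\Lambda_n\subset\Reals^n$ of volume one with
\begin{equation}
\lim_{n\to\infty}\frac1n\ln\Xi_{\Lambda_n}(e^u)=F(u)\quad\text{for all }u\in\Reals
\label{eq:limit}
\end{equation}
if and only if $\varphi_\Integers-F$ is admissible. They can be chosen formally unimodular if and only if, in addition, $F$ is even. In that case they can be chosen isodual. The convergence in~\eqref{eq:limit} is always uniform on compact sets.
\end{theorem}
\begin{IEEEproof}
Put $\varphi\eqdef\varphi_\Integers-F$. By~\eqref{eq:Xi}, condition~\eqref{eq:limit} means that $\varphi_{\Lambda_n}\to\varphi$ pointwise. The profile of a lattice of volume one is admissible by Lemma~\ref{lem:basic} and Theorem~\ref{thm:convex}, and it is even if the lattice is formally unimodular. Both properties pass to pointwise limits. The common Lipschitz bound makes the convergence uniform on compact sets. It remains to construct $\Lambda_n$ for a given admissible $\varphi$.

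We first approximate $\varphi$ by piecewise linear functions. For $|s|\leq\frac14$, let
\begin{equation*}
h(s)\eqdef\inf_{u\in\Reals}\bigl(\varphi(u)-su\bigr).
\end{equation*}
This function is concave, and $0\leq h(s)\leq\varphi(0)$. At each point, $\varphi$ has a supporting line with slope in $[-\frac14,\frac14]$, so
\begin{equation}
\varphi(u)=\max_{|s|\leq1/4}\bigl(su+h(s)\bigr).
\label{eq:legendre}
\end{equation}
For even $k\geq2$ and $0\leq j\leq k$, set $s_j\eqdef(2j-k)/(4k)$. Let $h_j\eqdef h(s_j)$ for $0<j<k$, and let $h_0=h_k=0$. Since $h\geq0$, the sequence $h_0,\ldots,h_k$ is concave. Hence the numbers
\begin{equation*}
a_j\eqdef2k\,(h_{j-1}-h_j),\qquad1\leq j\leq k,
\end{equation*}
are nondecreasing. They satisfy $a_1+\cdots+a_j=-2kh_j$, and in particular their sum is zero. It follows that
\begin{align*}
\psi_k(u)&\eqdef\frac1{4k}\sum_{l=1}^k|u-a_l|\\
&=\frac1{4k}\max_{0\leq j\leq k}\Bigl(\sum_{l\leq j}(u-a_l)-\sum_{l>j}(u-a_l)\Bigr)\\
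&=\max_{0\leq j\leq k}\bigl(s_ju+h_j\bigr).
\end{align*}
By~\eqref{eq:legendre}, $\psi_k(u)\leq\varphi(u)$. The concave function $s\mapsto su+h(s)$ is continuous on $(-\frac14,\frac14)$, and its supremum there equals its maximum on the closed interval. As the mesh of the points $s_j$ tends to zero, $\psi_k(u)\to\varphi(u)$ for every $u$.

Next we realize $\psi_k$ by a lattice. For $n\geq4$, take $k=2\lfloor\sqrt n/2\rfloor$ and write $n=kd+r$ with $0\leq r<k$. Let $\Gamma\subset\Reals^d$ be as in Proposition~\ref{prop:siegel}. Put $\Gamma_j=\Gamma$ for $j\leq k/2$ and $\Gamma_j=\Gamma^\star$ for $j>k/2$. Proposition~\ref{prop:siegel} and Lemma~\ref{lem:basic} give
\begin{equation}
0\leq\varphi_{\Gamma_j}(u)-\frac{|u|}4\leq\frac{\ln2}d\quad\text{for all }u\in\Reals.
\label{eq:block}
\end{equation}
Define
\begin{equation*}
\Lambda_n\eqdef e^{-a_1/2}\Gamma_1\oplus\cdots\oplus e^{-a_k/2}\Gamma_k\oplus\Integers^r.
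\end{equation*}
Because $\sum_ja_j=0$, this lattice has volume one, and
\begin{equation*}
n\varphi_{\Lambda_n}(u)=d\sum_{j=1}^k\varphi_{\Gamma_j}(u-a_j)+r\,\varphi_\Integers(u).
\end{equation*}
By~\eqref{eq:block},
\begin{equation*}
0\leq\varphi_{\Lambda_n}(u)-\frac{kd}n\,\psi_k(u)-\frac rn\,\varphi_\Integers(u)\leq\frac{k\ln2}n.
\end{equation*}
Since $k\to\infty$ and $r<k\leq\sqrt n$, we conclude that $\varphi_{\Lambda_n}\to\varphi$ pointwise.

Finally, if $\varphi$ is even, then so is $h$, and $a_{k+1-j}=-a_j$. The dual of the $j$-th summand of $\Lambda_n$ is then the $(k+1-j)$-th summand, so $\Lambda_n$ is isodual.
\end{IEEEproof}

In particular, the secrecy function of an isodual lattice can have any smooth, symmetric, compactly supported shape in the limit.

\begin{corollary}
\label{cor:shape}
Let $b\colon\Reals\to\Reals$ be even, twice continuously differentiable, and compactly supported. For every sufficiently small $\varepsilon>0$, there are isodual lattices $\Lambda_n\subset\Reals^n$ such that $\frac1n\ln\Xi_{\Lambda_n}(e^u)\to\varepsilon b(u)$, uniformly on compact sets.
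\end{corollary}
\begin{IEEEproof}
Since $\varphi_\Integers''$ is continuous and positive, $\varphi=\varphi_\Integers-\varepsilon b$ is convex for small $\varepsilon$. It agrees with $\varphi_\Integers$ for large $|u|$, so its slopes lie in $[-\frac14,\frac14]$. Thus $\varphi(u)-u/4$ is nonincreasing and eventually positive, hence positive everywhere. As $\varphi$ is even, it is admissible, and Theorem~\ref{thm:class} applies.
\end{IEEEproof}

\begin{example}
Fix any $\tau_0>1$. Choose $b$ with $b(0)>0$ and with its maximum attained only at $\pm\ln\tau_0$. The lattices of Corollary~\ref{cor:shape} then have exponentially large weak secrecy gain. By Lemma~\ref{lem:basic}, $\frac1n\ln\Xi_{\Lambda_n}(e^u)\leq\ln\vartheta_3(ie^{|u|})$, which tends to $0$ as $|u|\to\infty$. Hence, for large $n$, the strong secrecy gain is attained, and only near $\tau_0$ and $1/\tau_0$. Choosing $b$ with many peaks gives secrecy functions with arbitrarily many local maxima.
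\end{example}

\section{Conclusion and Future Work}

We proved that the logarithm of the theta series of every lattice is strictly convex in $\ln\tau$. For formally unimodular lattices, this makes the symmetry point the unique minimizer of $\tau^{n/4}\Theta_\Lambda(i\tau)$ and bounds the strong secrecy gain in terms of the weak one. It also characterizes their secrecy functions to first order in the exponent.

The original conjecture of Belfiore and Sol\'e is not decided by these results. It asks whether every unimodular lattice satisfies $\varphi_\Lambda(u)-\varphi_\Lambda(0)\geq\varphi_\Integers(u)-\varphi_\Integers(0)$. Theorem~\ref{thm:symmetry} shows that the left-hand side is positive for $u\neq0$, and that in even dimensions formal unimodularity alone gives no better uniform bound. A natural next step is to use the equality $\Lambda=\Lambda^\star$ to bound the right-hand side of~\eqref{eq:identity}, at the symmetry point, from below by a constant multiple of $n$. It would also be interesting to know whether the monotonicity in Corollary~\ref{cor:power} holds for the whole normalized covariance matrix, and not only for its trace.

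\begin{thebibliography}{99}

\bibitem{Wyner}
A.~D. Wyner, ``The wire-tap channel,'' \emph{Bell Syst. Tech. J.}, vol.~54, no.~8, pp. 1355--1387, 1975.

\bibitem{BO}
J.-C. Belfiore and F.~Oggier, ``Secrecy gain: A wiretap lattice code design,'' in \emph{Proc. Int. Symp. Inf. Theory Appl.}, 2010.

\bibitem{OSB}
F.~Oggier, P.~Sol\'e, and J.-C. Belfiore, ``Lattice codes for the wiretap Gaussian channel: Construction and analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, pp. 5690--5708, 2016.

\bibitem{BS}
J.-C. Belfiore and P.~Sol\'e, ``Unimodular lattices for the Gaussian wiretap channel,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.

\bibitem{EH}
A.-M. Ernvall-Hyt\"onen, ``On a conjecture by Belfiore and Sol\'e on some lattices,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~9, pp. 5950--5955, 2012.

\bibitem{BLY}
M.~F. Bollauf, H.-Y. Lin, and {\O}.~Ytrehus, ``The secrecy gain of formally unimodular lattices on the Gaussian wiretap channel,'' arXiv:2111.01439, 2021.

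\bibitem{BLY2}
M.~F. Bollauf, H.-Y. Lin, and {\O}.~Ytrehus, ``Formally unimodular packings for the Gaussian wiretap channel,'' arXiv:2206.14171, 2022.

\bibitem{BLY3}
M.~F. Bollauf, H.-Y. Lin, and {\O}.~Ytrehus, ``Secrecy gain of formally unimodular lattices from codes over the integers modulo 4,'' arXiv:2303.08083, 2023.

\bibitem{BLgen}
M.~F. Bollauf and H.-Y. Lin, ``Generalized theta series of a lattice,'' preprint, 2025.

\bibitem{ES}
A.-M. Ernvall-Hyt\"onen and B.~A. Sethuraman, ``Counterexample to the generalized Belfiore--Sol\'e secrecy function conjecture for $l$-modular lattices,'' arXiv:1409.3188, 2014.

\bibitem{RSDrev}
O.~Regev and N.~Stephens-Davidowitz, ``A reverse Minkowski theorem,'' \emph{Ann. of Math.}, vol.~199, no.~1, pp. 1--49, 2024.

\bibitem{LRR}
B.~Letwin, V.~Reis, and T.~Rothvoss, ``Strongly log-concave measures and lattices,'' arXiv:2610.29238, 2026.

\bibitem{Kom1}
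S.~D. Kominers, ``A sharp reverse Minkowski inequality for the Gaussian mass of integral unimodular lattices through rank 32,'' arXiv:2606.01347, 2026.

\bibitem{Kom2}
S.~D. Kominers, ``Majorization and Gaussian-mass maximality for Construction-A lattices from binary self-dual codes,'' arXiv:2606.03482, 2026.

\bibitem{SDS}
M.~Shi, X.~Dai, and P.~Sol\'e, ``Gaussian mass inequalities for lattices,'' arXiv:2611.19749, 2026.

\bibitem{BLflat}
M.~F. Bollauf and H.-Y. Lin, ``On the maximum flatness factor over unimodular lattices,'' arXiv:2403.16932, 2024.

\bibitem{LT}
S.~C. Lim and L.~P. Teo, ``On the minima and convexity of Epstein zeta function,'' arXiv:0806.1999, 2008.

\bibitem{FS}
M.~Faulhuber and S.~Steinerberger, ``Optimal Gabor frame bounds for separable lattices and estimates for Jacobi theta functions,'' arXiv:1601.02972, 2016.

\bibitem{RSD}
O.~Regev and N.~Stephens-Davidowitz, ``An inequality for Gaussians on lattices,'' arXiv:1502.04796, 2015.

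\bibitem{CS}
J.~H. Conway and N.~J.~A. Sloane, \emph{Sphere Packings, Lattices and Groups}, 3rd~ed. New York: Springer, 1999.

\bibitem{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford Univ. Press, 2013.

\bibitem{Siegel}
C.~L. Siegel, ``A mean value theorem in geometry of numbers,'' \emph{Ann. of Math.}, vol.~46, no.~2, pp. 340--347, 1945.

\bibitem{LLBS}
C.~Ling, L.~Luzzi, J.-C. Belfiore, and D.~Stehl\'e, ``Semantically secure lattice codes for the Gaussian wiretap channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp. 6399--6416, 2014.

\bibitem{Ban}
W.~Banaszczyk, ``New bounds in some transference theorems in the geometry of numbers,'' \emph{Math. Ann.}, vol.~296, pp. 625--635, 1993.

\end{thebibliography}

\end{document}
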